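# Learning from One Dependent Sample: Exact Thresholds and Effective Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agnostic learning from a single sample of $n$ dependent data points, such as network or spatial data. Existing guarantees for such data assume weak dependence, typically Dobrushin's condition. We determine exactly when learning is possible, given a matrix $\beta$ that bounds the conditional log odds ratios between pairs of points. The answer is governed by $n_{\mathrm{eff}}=n^2/\sum_{u,v}\chi_{uv}$, where $\chi$ is the correlation matrix of the zero-field ferromagnetic Ising model with couplings $\beta$. For every $\beta$ and every class of VC dimension $d\ge1$, the minimax excess risk lies between $1/(10\sqrt{n_{\mathrm{eff}}})$ and $O(\sqrt{d/n_{\mathrm{eff}}})$. The alphabets may be any finite sets, and the interactions may have any order and sign. We also obtain Hoeffding's inequality with the optimal constant, and McDiarmid's inequality with an exponent that is optimal up to a factor of two. Our main tool is a localization theorem: every positive distribution on a product space is a mixture of binary ferromagnets that obey the same bound $\beta$ and preserve the mean of any one prescribed function.

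## 1 Introduction

### 1.1 Motivation

Suppose that an agricultural agency surveys $n$ neighbouring fields and trains a classifier to predict crop disease. Disease spreads between fields, so the records are dependent, and the season cannot be repeated. The agency needs to know how many independent records its survey is worth.

The usual approach is to assume that the total influence on each record is less than one. This is Dobrushin's condition [9], and under it the survey is worth a constant fraction of $n$. The condition is sufficient but not necessary. It fails as soon as each record has a few moderately influential neighbours, even when distant records are almost independent.

We therefore ask the following question. *Given a bound on how strongly each pair of records interacts, when is learning possible, and at what rate?*

### 1.2 Related Work

Learning from time series has long been studied under mixing conditions [33, 26]. For data on networks, Dagan, Daskalakis, Dikkala and Jayanti [7] proved learnability under Dobrushin's condition. They also proved uniform convergence when the log-influences on each point sum to less than $1/2$. Concentration is known under Dobrushin's condition [22, 3] and in terms of coupling matrices [25, 4, 20].

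Ding, Song and Sun [8] showed that, among ferromagnetic Ising models with given couplings, influences are largest at zero field. Their result concerns binary variables with attractive pairwise interactions. To our knowledge, no necessary and sufficient condition for learning was known in terms of interaction strengths. Appendix A discusses further work.

### 1.3 Our Contributions

We answer the question for every matrix of interaction bounds.

- **Reduction to ferromagnets.** We decompose an arbitrary positive distribution into binary ferromagnets, without increasing any interaction strength (Theorem 3.1). This gives the optimal comparison inequality between a distribution and its perturbations (Theorem 3.3).

- **Concentration.** We find the exact worst-case sub-Gaussian constant for sums, and the constant for all bounded-difference functions up to a factor of two (Theorem 4.1). No smallness assumption is needed.

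- **Learning.** We prove a minimax lower bound for all learners and a finite-sample guarantee for empirical risk minimization (Theorems 5.1 and 5.2). For fixed VC dimension they match up to constants, uniformly over $\beta$. In particular, learning is possible if and only if $n_{\mathrm{eff}}\to\infty$.

- **Examples.** On the square grid with edge strength $\beta_0$, the uniform convergence condition of [7] is $\beta_0<0.125$. We show that the rate $n^{-1/2}$ holds exactly for $\beta_0<0.4406\ldots$. At that threshold the minimax rate is $n^{-1/16}$, and above it learning is impossible.

## 2 Background

### 2.1 Notations and Preliminaries

Let $V=[n]$, and let $\mu$ be a strictly positive PMF on a product $\mathcal Z=\prod_{v\in V}\mathcal Z_v$ of finite sets. We write $\mu(f)$ for the mean of $f$, and $\mu^g\propto\mu e^g$ for the tilt of $\mu$ by $g$. For a finite set $A\subset\mathbb R$, put
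$$\operatorname{wd}(A)=\max(A\cup\{0\})-\min(A\cup\{0\}).$$
Throughout, $\beta$ is a symmetric nonnegative $n\times n$ matrix with zero diagonal. The published results that we use are stated in Appendix B.

**Definition 2.1 (Interaction strength).** Let $u\ne v$, $a,a'\in\mathcal Z_u$ and $b,b'\in\mathcal Z_v$. Given values $y$ of the other coordinates, the conditional log odds ratio is
$$\ell_{uv}(a,a';b,b'\mid y)=\log\frac{\mu(a,b,y)\,\mu(a',b',y)}{\mu(a,b',y)\,\mu(a',b,y)}.$$
The strength of the pair is
$$s_{uv}(\mu)=\tfrac14\max_{a,a',b,b'}\operatorname{wd}\{\ell_{uv}(a,a';b,b'\mid y):y\}.$$
The class $\mathcal P(\beta)$ consists of all $\mu$, on any finite alphabets, with $s_{uv}(\mu)\le\beta_{uv}$ for all $u\neq v$.

The log-influence of [7] is $\frac14\max|\ell_{uv}|$. It equals $s_{uv}$ whenever no log odds ratio changes sign with $y$, and in general $s_{uv}$ is at most twice as large. In a pairwise Markov random field the two agree, and $\tanh s_{uv}$ is the Birkhoff contraction coefficient [2] of the edge potential.

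The class $\mathcal P(\beta)$ is closed under conditioning on a product set, and under tilting by a function of one coordinate.

**Definition 2.2 (Difference constants).** For $f:\mathcal Z\to\mathbb R$, with $a,a'\in\mathcal Z_v$ and $y$ ranging over the other coordinates, let
$$c_v(f)=\max_{a,a',y}|f(a,y)-f(a',y)|,\qquad r_v(f)=\max_{a,a'}\operatorname{wd}\{f(a,y)-f(a',y):y\}.$$

We always have $c_v\le r_v\le2c_v$. For sums $\sum_vf_v(z_v)$, and for functions monotone in each coordinate, $r_v=c_v$.

**Definition 2.3 (Ferromagnet).** A positive PMF on $\{\pm1\}^U$ is a ferromagnet if $\ell_{uv}(+,-;+,-\mid y)\ge0$ for all $u\ne v$ and all $y$.

A ferromagnet may have interactions of any order.

### 2.2 Problem setting: learning from one dependent sample

Let $\mathcal H$ be a class of functions $\mathcal X\to\{\pm1\}$ with VC dimension $1\le d<\infty$. Each $\mathcal Z_v$ is a finite subset of $\mathcal X\times\{\pm1\}$, and the learner observes one draw $Z\sim\mu$. With $L_h(x,y)=\mathbf 1\{h(x)\ne y\}$, the empirical risk and the risk are
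$$\widehat R(h)=\frac1n\sum_vL_h(Z_v),\qquad R(h)=\mathbb E\,\widehat R(h).$$
When the marginals coincide, $R$ is the usual population risk. The minimax excess risk is
$$\mathcal E(\mathcal H,\beta)=\inf_{\widehat h}\ \sup_{\mu\in\mathcal P(\beta)}\mathbb E\Big[R(\widehat h)-\inf_{h\in\mathcal H}R(h)\Big].$$
The learner may be randomized or improper, and may know $\beta$.

### 2.3 The reference Ising model

For $\eta\in\mathbb R^n$, define a PMF on $\{\pm1\}^n$ by
$$I_\eta(\sigma)\propto\exp\Big(\sum_{u<v}\beta_{uv}\sigma_u\sigma_v+\eta\cdot\sigma\Big).$$
Its magnetizations are $m_v(\eta)=I_\eta(\sigma_v)$. Its zero-field correlations are $\chi_{uv}=I_0(\sigma_u\sigma_v)$, with $\chi_{vv}=1$.

**Definition 2.4 (Effective sample size).** Let $\Sigma(\beta)=\sum_{u,v}\chi_{uv}$ and $n_{\mathrm{eff}}=n^2/\Sigma(\beta)$.

We have $1\le n_{\mathrm{eff}}\le n$, and $n_{\mathrm{eff}}=n$ when $\beta=0$.

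## 3 Dependent samples: reduction to ferromagnets

### 3.1 Localization

**Theorem 3.1.** *Let $\mu\in\mathcal P(\beta)$, and let $\varphi:\mathcal Z\to\mathbb R$ satisfy $\mu(\varphi)=0$. Then $\mu$ is a finite mixture of PMFs $\nu$ with the following properties.*

1. *$\nu(\varphi)=0$.*
2. *The support of $\nu$ is a product of sets of size at most two.*
3. *After each two-point set is suitably labelled by $\pm1$, $\nu$ is a ferromagnet on its non-constant coordinates, with $s_{uv}(\nu)\le\beta_{uv}$.*

*Proof sketch.* We examine the extreme points of the admissible distributions with $\nu(\varphi)=0$. Three symbols at one site allow a perturbation in both directions, so extreme points are binary. This step is the two-point reduction used for contraction coefficients in [28] and, for divergences of order infinity, in [32].

The new step handles signs. We label every site so that it correlates positively with $\varphi$. For any two sites there is then a perturbation that preserves $\nu(\varphi)$ and raises their log odds ratio *in both directions*. Hence an extreme point has no negative log odds ratio. Appendix C.1 gives the details.

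### 3.2 An optimal comparison inequality

We first extend the inequality of Ding, Song and Sun [8] to interactions of any order.

**Lemma 3.2.** *Let $\mu\in\mathcal P(\beta)$ be a ferromagnet on $\{\pm1\}^n$. Let $\eta\in[0,\infty)^n$ and $\nu\propto\mu e^{2\eta\cdot\sigma}$. Then, for every $o\in V$,*
$$\nu(\sigma_o=+)-\mu(\sigma_o=+)\le m_o(\eta).$$

The proof, in Appendix C.2, follows their induction scheme. Localization now removes the assumptions on alphabets and signs.

**Theorem 3.3.** *Let $\mu\in\mathcal P(\beta)$. If $r_v(f)\le r_v$ and $c_v(g)\le4\eta_v$ for all $v$, then*
$$\mu^g(f)-\mu(f)\le\sum_vr_v\,m_v(\eta)\le r^{\top}\chi\,\eta.\tag{1}$$
*The first inequality is an equality for $\mu=I_{-\eta}$, $g=2\eta\cdot\sigma$ and $f=\sum_vr_v\mathbf 1\{\sigma_v=+\}$.*

**Corollary 3.4.** *Let $\mu\in\mathcal P(\beta)$.*

*(i) If $c_v(g)\le4\eta_v$ for all $v$, then for every $u$ and all $a,a'\in\mathcal Z_u$,*
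$$\log\frac{\mu^g(Z_u=a)\,\mu(Z_u=a')}{\mu^g(Z_u=a')\,\mu(Z_u=a)}\le4\operatorname{artanh}m_u(\eta).$$

*(ii) Let $T\subseteq V$, and let $u\ne v$ lie in $T$. Every conditional log odds ratio of the marginal $\mu_T$ between $u$ and $v$ has absolute value at most $4\operatorname{artanh}\chi_{uv}$.*

Both results are proved in Appendices C.3 and C.4.

## 4 Dependent samples: concentration

**Theorem 4.1.** *Let $Z\sim\mu\in\mathcal P(\beta)$, and suppose that $c_v(f)\le c_v$ and $r_v(f)\le r_v$ for all $v$. Then, for all $\lambda\in\mathbb R$ and $t>0$,*
$$\log\mathbb E\,e^{\lambda(f-\mathbb Ef)}\le\frac{\lambda^2}{8}\,r^\top\chi\,c,\qquad\mathbb P(f-\mathbb Ef\ge t)\le\exp\Big(-\frac{2t^2}{r^\top\chi\,c}\Big).$$

For sums we may take $r=c$. The moment generating function bound is then the best possible for every $\beta$ and $c$, because $\sum_vc_v\mathbf 1\{\sigma_v=+\}$ has variance $c^\top\chi c/4$ under $I_0$. For an arbitrary bounded-difference function we may take $r=2c$.

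**Corollary 4.2.** *Let $Z\sim\mu\in\mathcal P(\beta)$, and let a learner output $\widehat h$. Then*
$$\big|\mathbb E[R(\widehat h)-\widehat R(\widehat h)]\big|\le\sqrt{\frac{\mathrm I(\widehat h;Z)}{2n_{\mathrm{eff}}}},$$
*where $\mathrm I$ denotes mutual information. If the learner is $\varepsilon$-differentially private, the left side is also at most $\varepsilon n/(4n_{\mathrm{eff}})$.*

The first bound is that of Xu and Raginsky [31], with $n_{\mathrm{eff}}$ in place of $n$ and the same constant. The proofs are in Appendix D.

## 5 Learning: minimax lower bounds and finite sample guarantees

### 5.1 Minimax lower bounds

For $U\subseteq V$, let $\beta_U$ be the principal submatrix of $\beta$ on $U$.

**Theorem 5.1.** *For every partition of $V$ into $k\le d$ nonempty sets $V_1,\dots,V_k$,*
$$\mathcal E(\mathcal H,\beta)\ge\frac1{10n}\sum_{j=1}^k\sqrt{\Sigma(\beta_{V_j})}.$$

*Proof sketch.* The labels in each part follow an Ising model with a weak field of unknown sign. The field is too weak to be detected reliably, but it still determines the best label. Appendix E.1 completes the argument by Assouad's method.

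### 5.2 Empirical risk minimization: finite sample guarantees

**Theorem 5.2.** *There is a universal constant $C$ such that, for every $\beta$ and every $\mu\in\mathcal P(\beta)$,*
$$\mathbb E\sup_{h\in\mathcal H}|\widehat R(h)-R(h)|\le C\sqrt{\frac d{n_{\mathrm{eff}}}}.$$
*With probability at least $1-\delta$, the supremum exceeds its mean by at most $\sqrt{\log(1/\delta)/n_{\mathrm{eff}}}$.*

*Proof sketch.* Symmetrizing the whole sample would multiply the interaction strengths and lose the threshold. We therefore first subsample each point at a rate inversely proportional to its row sum in $\chi$. By Corollary 3.4, the subsample is weakly dependent, and we symmetrize only there. The full proof is in Appendix E.2.

The excess risk of empirical risk minimization is at most twice this supremum. Combining this with Theorem 5.1 for $k=1$ gives our main result.

**Corollary 5.3.** *For every $\beta$ and every class of VC dimension $d\ge1$,*
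$$\frac1{10\sqrt{n_{\mathrm{eff}}}}\le\mathcal E(\mathcal H,\beta)\le2C\sqrt{\frac d{n_{\mathrm{eff}}}}.$$
*Hence, for a fixed class and any sequence of matrices $\beta$, the minimax excess risk tends to zero if and only if $n_{\mathrm{eff}}\to\infty$.*

**Dependence on the VC dimension.** The factor $\sqrt d$ cannot be improved in general. If $\beta$ is a direct sum of $d$ equal blocks, Theorem 5.1 gives the lower bound $\frac1{10}\sqrt{d/n_{\mathrm{eff}}}$.

## 6 Examples

**Weak dependence.** If $\|\beta\|_{\mathrm{op}}<1$, fact (F2) of Appendix B gives $n_{\mathrm{eff}}\ge(1-\|\beta\|_{\mathrm{op}})n$. This covers the log-influence condition of [7], under which the strengths have row sums less than one.

**Bounded degree.** Suppose that $\beta$ equals $\beta_0$ on the edges of a graph of maximum degree $\Delta$, and vanishes elsewhere. If $t=\tanh\beta_0$ satisfies $(\Delta-1)t<1$, then (F2) gives
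$$n_{\mathrm{eff}}\ge n\,\frac{1-(\Delta-1)t}{1+t}.$$
On a path, $\chi_{uv}=t^{|u-v|}$ and $n_{\mathrm{eff}}/n\to e^{-2\beta_0}$.

**The square grid.** Take the $\sqrt n\times\sqrt n$ grid, and let $\beta_c=\frac12\log(1+\sqrt2)\approx0.4407$. The log-influence condition of [7] covers the whole class only for $\beta_0<0.125$. Dobrushin's condition does so only for $4\tanh\beta_0<1$, that is, for $\beta_0<0.255\ldots$.

Planar Ising correlations decay exponentially below $\beta_c$ [1]. In the bulk, they have order $|u-v|^{-1/4}$ at $\beta_c$ and stay bounded away from zero above it [5, 10]. For fixed $d$ and $\beta_0$, Corollary 5.3 therefore gives the following rates.

| Edge strength | $n_{\mathrm{eff}}$ | Minimax excess risk |
|---|---|---|
| $\beta_0<\beta_c$ | $\Theta(n)$ | $\Theta(n^{-1/2})$ |
| $\beta_0=\beta_c$ | $\Theta(n^{1/8})$ | $\Theta(n^{-1/16})$ |
| $\beta_0>\beta_c$ | $\Theta(1)$ | $\Theta(1)$ |

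## 7 Conclusion

Given bounds on pairwise interaction strengths, the worst-case value of a dependent sample is $n_{\mathrm{eff}}$ independent points. This number characterizes learnability. It also determines the minimax rate for classes of fixed VC dimension, and the exact sub-Gaussian constant of empirical averages.

Three finer questions remain open:

- the dependence on $d$ for each individual $\beta$;
- whether the factor of two for non-monotone bounded-difference functions can be removed;
- whether $s_{uv}$ can be replaced by the log-influence when higher-order interactions change sign.

## References

1. M. Aizenman, D. Barsky, R. Fernández. The phase transition in a general class of Ising-type models is sharp. *J. Stat. Phys.*, 1987.
2. G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. AMS*, 1957.
3. S. Chatterjee. *Concentration inequalities with exchangeable pairs*. PhD thesis, Stanford, 2005.
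4. J.-R. Chazottes, P. Collet, C. Külske, F. Redig. Concentration inequalities for random fields via coupling. *Probab. Theory Relat. Fields*, 2007.
5. D. Chelkak, C. Hongler, K. Izyurov. Conformal invariance of spin correlations in the planar Ising model. *Ann. Math.*, 2015.
6. Z. Chen, K. Liu, E. Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. *STOC*, 2021.
7. Y. Dagan, C. Daskalakis, N. Dikkala, S. Jayanti. Learning from weakly dependent data under Dobrushin's condition. *COLT*, 2019.
8. J. Ding, J. Song, R. Sun. A new correlation inequality for Ising models with external fields. *Probab. Theory Relat. Fields*, 2023. arXiv:2107.09243.
9. R. Dobrushin. Prescribing a system of random variables by conditional distributions. *Theory Probab. Appl.*, 1970.
10. H. Duminil-Copin. Lectures on the Ising and Potts models on the hypercubic lattice. arXiv:1707.00520.
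11. R. Eldan, F. Koehler, O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Relat. Fields*, 2022.
12. M. Fisher. Critical temperatures of anisotropic Ising lattices II. General upper bounds. *Phys. Rev.*, 1967.
13. C. Fortuin, P. Kasteleyn, J. Ginibre. Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.*, 1971.
14. M. Fradelizi, O. Guédon. The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem. *Discrete Comput. Geom.*, 2004.
15. A. Ghosh, R. Kleinberg. Inferential privacy guarantees for differentially private mechanisms. *ITCS*, 2017.
16. R. Griffiths. Correlations in Ising ferromagnets I. *J. Math. Phys.*, 1967.
17. F.-H. Ho. The Ding–Song–Sun inequality via a maximum principle. arXiv:2609.10528.
18. R. Holley. Remarks on the FKG inequalities. *Comm. Math. Phys.*, 1974.
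19. S. Janson. Large deviations for sums of partly dependent random variables. *Random Struct. Alg.*, 2004.
20. L. Kontorovich, K. Ramanan. Concentration inequalities for dependent random variables via the martingale method. *Ann. Probab.*, 2008.
21. A. Kontorovich, M. Sadigurschi, U. Stemmer. Adaptive data analysis with correlated observations. *ICML*, 2022.
22. C. Külske. Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures. *Comm. Math. Phys.*, 2003.
23. Z. Li, K. Yang. Spatial mixing and deterministic approximate counting of multi-spin systems beyond bounded degree graphs. arXiv:2609.12352.
24. L. Lovász, M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Struct. Alg.*, 1993.
25. K. Marton. Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.*, 1996.
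26. M. Mohri, A. Rostamizadeh. Rademacher complexity bounds for non-i.i.d. processes. *NeurIPS*, 2008.
27. C. Newman. Inequalities for Ising models and field theories which obey the Lee–Yang theorem. *Comm. Math. Phys.*, 1975.
28. O. Ordentlich, Y. Polyanskiy. Strong data processing constant is achieved by binary inputs. *IEEE Trans. Inf. Theory*, 2022.
29. Y. R. Pei. Critical and near-critical influence bounds for ferromagnetic Ising models. arXiv:2609.20866.
30. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
31. A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.
32. A. K. Yadav, C. Cadir, Y. Y. Shkel, M. Gastpar. Locally private parametric methods for change-point detection. arXiv, 2026.
33. B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.*, 1994.

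## A Related Works

Localization under one linear constraint originates with Lovász and Simonovits [24]. Fradelizi and Guédon [14] recast it as a description of extreme points, which is the form we use. Eldan, Koehler and Zeitouni [11] decompose Ising models into rank-one models while preserving the mean of a test function. Their decomposition controls the spectrum of the interaction matrix. Ours controls each entry, makes all interactions attractive, and applies to arbitrary positive distributions.

Newman [27] proved the sub-Gaussian bound for linear statistics of the zero-field Ising ferromagnet. Ho [17] extends [8] to a class of continuous ferromagnetic spins. Li and Yang [23] prove spatial mixing for pairwise multi-spin systems under a condition on the Birkhoff coefficient and the connective constant.

Ghosh and Kleinberg [15] compute exactly how far a differentially private mechanism can move posterior odds when the prior is a binary ferromagnet. For other priors they require a Dobrushin-type condition. Taking $g$ to be the log-likelihood of an outcome, Corollary 3.4(i) gives the exact worst case over $\mathcal P(\beta)$. Generalization of private algorithms on correlated data is studied in [21].

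Our bounds are worst-case over $\mathcal P(\beta)$. Criteria that use more information about a particular model can hold where $n_{\mathrm{eff}}$ is small. Examples are Dobrushin's condition in total variation, spectral conditions on signed couplings [11], and spectral independence [6].

## B Cited results

**(F1) FKG inequality [13].** Under a ferromagnet, any two increasing functions have nonnegative covariance. Hence tilting by an increasing function does not lower the mean of an increasing function, and tilting by a decreasing function does not raise it.

**(F2) Path bound [16, 12].** For $u\ne v$,
$$0\le\chi_{uv}\le\sum_\gamma\prod_{e\in\gamma}\tanh\beta_e,$$
where $\gamma$ ranges over the self-avoiding paths from $u$ to $v$. In particular, if $\|\beta\|_{\mathrm{op}}<1$, then $\chi\le\sum_{k\ge0}\beta^k$ entrywise.

**(F3) Covariance bound [8, Corollary 1.3].** For every $\eta$, $\operatorname{Cov}_{I_\eta}(\sigma_u,\sigma_v)\le\chi_{uv}$. This covariance equals $\partial m_u/\partial\eta_v$, and $m(0)=0$. Hence $m(\eta)\le\chi\eta$ entrywise for $\eta\ge0$.

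**(F4) Chaining [30, Theorems 8.1.3 and 8.3.18].** Suppose that a random vector $\tau$ satisfies $\log\mathbb Ee^{a\cdot\tau}\le\|a\|_2^2$ for all $a$. Then, for fixed points $z_u$ and weights $w_u$,
$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_uw_u\tau_uL_h(z_u)\Big|\le C_0\sqrt d\,\|w\|_2,$$
where $C_0$ is universal. This is Dudley's inequality combined with the VC covering bound in $L^2(Q)$, for $Q\propto\sum_uw_u^2\delta_{z_u}$.

We also use an elementary fact. If $p,q\in(0,1)$ have odds ratio $\rho=\frac{p(1-q)}{q(1-p)}\ge1$, then
$$p-q\le\tanh\big(\tfrac14\log\rho\big),\quad\text{with equality when }p+q=1.\tag{2}$$
One can always reach $p+q=1$ by multiplying both odds by a common factor.

## C Reduction to ferromagnets

### C.1 Proof of Theorem 3.1 (Localization)

Let $K$ be the set of PMFs $\nu$ on $\mathcal Z$ such that $\nu(\varphi)=0$, the support of $\nu$ is a product set, and $\nu$ restricted to its support lies in $\mathcal P(\beta)$. Then $\mu\in K$.

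*(a) $K$ is compact.* Let $\nu_k\to\nu$ with $\nu_k\in K$, and let $z,z'\in\operatorname{supp}\nu$. For large $k$, both points lie in the product set $\operatorname{supp}\nu_k$. Fix $v$, and change the other coordinates from $z$ to $z'$ one at a time. Summing the resulting log odds ratios gives
$$\nu_k(z'_v,z_{-v})\,\nu_k(z_v,z'_{-v})\ge e^{-4\sum_w\beta_{vw}}\,\nu_k(z)\,\nu_k(z').$$
In the limit, $(z'_v,z_{-v})\in\operatorname{supp}\nu$. A set closed under such replacements is a product set. On that set the log odds ratios converge, so $\nu\in K$.

Thus $\operatorname{conv}K$ is compact, and its extreme points lie in $K$. By Minkowski's theorem, $\mu$ is a finite mixture of them. It remains to prove properties 2 and 3 for an extreme point $\nu$.

Call a function $W$ *neutral* if it is not identically zero on $\operatorname{supp}\nu$ and $\nu(W)=\nu(W\varphi)=0$. For small $\zeta>0$, the PMFs $\nu\cdot(1\pm\zeta W)$ are then distinct. They have the same support as $\nu$, give $\varphi$ mean zero, and average to $\nu$. So they cannot both satisfy the strength bounds.

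*(b) Every site has at most two symbols.* If site $v$ has at least three, the two linear equations have a nonzero solution $W=W(z_v)$. A factor that depends on one coordinate changes no log odds ratio, which is a contradiction.

*(c) Labelling.* Label each two-symbol site by $\sigma_v=\pm1$, and put $\kappa_v=\nu(\sigma_v\varphi)$. If $\kappa_v=0$, then $\sigma_v-\nu(\sigma_v)$ is neutral, and we get the same contradiction. So we may choose the labels so that every $\kappa_v>0$.

*(d) No log odds ratio is negative.* For two such sites $u,v$, write $\ell(y)=\ell_{uv}(+,-;+,-\mid y)$. Then $4s_{uv}=\operatorname{wd}\{\ell(y):y\}$. Suppose that $\min_y\ell(y)<0$. The function
$$W=\kappa_v\big(\sigma_u-\nu(\sigma_u)\big)-\kappa_u\big(\sigma_v-\nu(\sigma_v)\big)$$
is neutral. For either choice of sign in $q=1\pm\zeta W$, direct expansion gives
$$q(+,+)\,q(-,-)-q(+,-)\,q(-,+)=4\zeta^2\kappa_u\kappa_v>0.$$
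So multiplying $\nu$ by $q$ adds a constant $t>0$ to every $\ell(y)$, and $t\to0$ as $\zeta\to0$. The log odds ratios of all other pairs are unchanged, because $q$ depends only on $(\sigma_u,\sigma_v)$. For $t\le-\min\ell$, the new width is
$$\max(\max\ell+t,0)-(\min\ell+t)\le\max(\max\ell,0)-\min\ell.$$
Both perturbations therefore lie in $K$, which is a contradiction. Hence $\nu$ is a ferromagnet. $\square$

### C.2 Proof of Lemma 3.2 (Ferromagnets with interactions of any order)

For $x\ge1$, define the curve
$$\Gamma_x=\{(\alpha,\gamma)\in(0,1)^2:(1-\alpha)(1-\gamma)=x^2\alpha\gamma\}.$$
Equivalently, $\alpha,\gamma>0$ and $\alpha+\gamma+(x^2-1)\alpha\gamma=1$.

**Lemma C.1.** *Let $1\le x_0\le x_1$ and $(\alpha,\gamma)\in\Gamma_{x_1}$. Then $(\alpha/\lambda,\gamma/\lambda)\in\Gamma_{x_0}$ for some $\lambda\in\big[\frac{1+x_0}{1+x_1},1\big]$.*

*Proof.* We need a root of $Q(\lambda)=\lambda^2-(\alpha+\gamma)\lambda-(x_0^2-1)\alpha\gamma$ in this interval. Substituting $\alpha+\gamma=1-(x_1^2-1)\alpha\gamma$ gives $Q(1)=(x_1^2-x_0^2)\alpha\gamma\ge0$ and
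$$Q\Big(\frac{1+x_0}{1+x_1}\Big)=(1+x_0)(x_1-x_0)\Big(\alpha\gamma-\frac1{(1+x_1)^2}\Big).$$
The last expression is nonpositive, since by Cauchy–Schwarz
$$(1+x_1)\sqrt{\alpha\gamma}=\sqrt{\alpha\gamma}+\sqrt{(1-\alpha)(1-\gamma)}\le1.\qquad\square$$

As in [8], we use induction on $n$, and then on the number of nonzero entries of $\eta$. The case $\eta=0$ is trivial. Otherwise, choose $v$ with $\eta_v>0$, and let $\eta^0$ be $\eta$ with that entry set to zero. Put
$$\nu^0\propto\mu e^{2\eta^0\cdot\sigma},\qquad H=\operatorname{artanh}m_v(\eta^0).$$
Then $m_v(\eta)=\tanh(H+\eta_v)$.

*(a) The odds ratio at $v$.* Let $x_0^2$ be the odds ratio of the event $\{\sigma_v=+\}$ between $\nu^0$ and $\mu$. By (F1), $x_0\ge1$.

Tilting both measures by a common function of $\sigma_v$ preserves $x_0$, and gives another pair covered by the induction hypothesis. Choose the tilt that gives equality in (2). Then $\tanh(\frac12\log x_0)\le\tanh H$, so $x_0\le e^{2H}$.

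The odds ratio between $\nu$ and $\mu$ is $x_1^2$, where $x_1=x_0e^{2\eta_v}$. If $o=v$, the claim now follows from (2). From here on, assume $o\ne v$.

*(b) An affine function.* Put $p_\pm=\nu(\sigma_o=+\mid\sigma_v=\pm)$ and $q_\pm=\mu(\sigma_o=+\mid\sigma_v=\pm)$. The values $p_\pm$ are the same under $\nu^0$. Define
$$F(\alpha,\gamma)=(1-\alpha)p_++\alpha p_--\gamma q_+-(1-\gamma)q_-.$$
We must bound $F$ at the point $\big(\nu(\sigma_v=-),\,\mu(\sigma_v=+)\big)\in\Gamma_{x_1}$.

Common tilts of $(\nu^0,\mu)$ at $v$ preserve $p_\pm$ and $q_\pm$, and their marginals at $v$ trace out all of $\Gamma_{x_0}$. By induction,
$$F\le A:=m_o(\eta^0)\quad\text{on }\Gamma_{x_0}.$$

*(c) The value at the origin.* Let $\mu_\pm=\mu(\cdot\mid\sigma_v=\pm)$. These are ferromagnets on $V\setminus\{v\}$. Raising $\sigma_w$ increases $\log(\mu_+/\mu_-)$ by at most $4\beta_{vw}$. Hence $\nu(\cdot\mid\sigma_v=+)$ is a tilt, by a decreasing function, of the ferromagnet proportional to
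$$\mu_-\exp\Big(2\sum_{w\ne v}(\eta_w+\beta_{vw})\sigma_w\Big).$$
Apply (F1), and then the induction hypothesis on $n-1$ sites with fields $\eta_w+\beta_{vw}$. This gives
$$F(0,0)=p_+-q_-\le B:=I_\eta(\sigma_o\mid\sigma_v=+).$$
Also $B\ge A$, by (F1) applied to $I_{\eta^0}$.

*(d) Combining the bounds.* By Lemma C.1, and because $F$ is affine, the quantity to be bounded is at most $\lambda A+(1-\lambda)B$, where
$$1\ge\lambda\ge\frac{1+x_0}{1+x_0e^{2\eta_v}}\ge\frac{1+e^{2H}}{1+e^{2H+2\eta_v}}=:\lambda_*.$$
Since $B\ge A$, it is at most $\lambda_*A+(1-\lambda_*)B$.

Finally, $\lambda_*=I_\eta(\sigma_v=-)/I_{\eta^0}(\sigma_v=-)$, and these two Ising models have the same conditional laws given $\sigma_v$. Therefore
$$I_\eta=\lambda_*I_{\eta^0}+(1-\lambda_*)\,I_\eta(\cdot\mid\sigma_v=+),$$
and so $\lambda_*A+(1-\lambda_*)B=m_o(\eta)$. $\square$

### C.3 Proof of Theorem 3.3 (Comparison inequality)

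*(a) Localization.* Add a constant to $g$ so that $\mu(e^g)=1$, and apply Theorem 3.1 with $\varphi=e^g-1$. We obtain $\mu=\sum_i\lambda_i\nu_i$ with $\nu_i(e^g)=1$. Therefore $\mu^g=\sum_i\lambda_i\nu_i^g$, and it suffices to treat each $\nu_i$.

Restriction to a product set does not increase the difference constants. Replace each constant coordinate by an independent uniform spin on which $f$ and $g$ do not depend. We may thus assume that $\mu\in\mathcal P(\beta)$ is a ferromagnet on $\{\pm1\}^n$.

*(b) A monotone coupling.* Let $\mu^\pm\propto\mu e^{\pm2\eta\cdot\sigma}$. Following Holley [18], run Gibbs samplers $X^-,X,X',X^+$ for $\mu^-,\mu,\mu^g,\mu^+$. At each step, all four update the same random site using the same uniform variable.

The conditional log odds of $\sigma_v$ under $\mu$ are an increasing function of the other spins. Under $\mu^\pm$ they are shifted by $\pm4\eta_v$. Under $\mu^g$ they are shifted by an amount in $[-4\eta_v,4\eta_v]$. The updates therefore preserve the relations
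$$X^-\le X\le X^+,\qquad X^-\le X'\le X^+.$$
Take a stationary law of the joint chain on this finite set of ordered configurations. It has the four required marginals, because each sampler is irreducible.

*(c) Bounding the difference.* There are $r_v^\pm\ge0$ with $r_v^++r_v^-\le r_v$ such that raising $\sigma_v$ always changes $f$ by an amount in $[-r_v^-,r_v^+]$. Changing one coordinate at a time, we get
$$f(X')-f(X)\le\sum_v\Big(r_v^+\mathbf 1\{X_v^+>X_v\}+r_v^-\mathbf 1\{X_v^-<X_v\}\Big).$$
The two indicators have means $\mu^+(\sigma_v=+)-\mu(\sigma_v=+)$ and $\mu(\sigma_v=+)-\mu^-(\sigma_v=+)$. Each is at most $m_v(\eta)$, by Lemma 3.2 applied to $\mu$ and to $\mu^-$ respectively.

This proves the first inequality in (1), and the second is (F3). In the stated equality case, $\mu^g=I_\eta$, and spin-flip symmetry gives $I_\eta(\sigma_v=+)-I_{-\eta}(\sigma_v=+)=m_v(\eta)$. $\square$

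### C.4 Proof of Corollary 3.4 (Odds ratios)

(i) We may assume that the odds ratio exceeds one. Condition $\mu$ on $Z_u\in\{a,a'\}$. Then tilt it by a function of $z_u$ so that $\mu^g(Z_u=a)+\mu(Z_u=a)=1$. These operations preserve both the odds ratio and membership in $\mathcal P(\beta)$. Now apply Theorem 3.3 to $f=\mathbf 1\{z_u=a\}$, and use the equality case of (2).

(ii) Condition $\mu$ on the values of $Z_{T\setminus\{u,v\}}$ and on $Z_v\in\{b,b'\}$, where $b\ne b'$. Call the result $\nu$, so that $\nu\in\mathcal P(\beta)$.

Apply (i) with base measure $\nu^{-t\mathbf 1\{z_v=b\}}$ and $g=2t\,\mathbf 1\{z_v=b\}$. Here $\eta$ equals $t/2$ at $v$ and vanishes elsewhere, so
$$m_u(\eta)=\chi_{uv}\tanh(t/2)\le\chi_{uv}.$$
As $t\to\infty$, the base measure tends to $\nu(\cdot\mid Z_v=b')$ and its tilt tends to $\nu(\cdot\mid Z_v=b)$. This gives the upper bound. Exchanging $a$ and $a'$ gives the lower bound. $\square$

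## D Concentration

### D.1 Proof of Theorem 4.1 (Hoeffding and McDiarmid inequalities)

Let $\Lambda(\lambda)=\log\mathbb Ee^{\lambda(f-\mathbb Ef)}$. For $\lambda\ge0$, Theorem 3.3 with $g=\lambda f$ and $\eta=\lambda c/4$ gives
$$\Lambda'(\lambda)=\mu^{\lambda f}(f)-\mu(f)\le\frac\lambda4\,r^\top\chi c.$$
Integrate from $\Lambda(0)=0$. For $\lambda<0$, replace $f$ by $-f$, which has the same difference constants. The tail bound follows from Markov's inequality with $\lambda=4t/(r^\top\chi c)$. $\square$

### D.2 Proof of Corollary 4.2 (Generalization from information and privacy)

The alphabets are finite, so we may replace $\widehat h$ by its loss pattern, which takes finitely many values. This preserves privacy and does not increase mutual information.

For fixed $h$, the function $f_h=R(h)-\widehat R(h)$ has mean zero and satisfies $r_v=c_v\le1/n$. The Donsker–Varadhan inequality and Theorem 4.1 give, for every real $\lambda$,
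$$\lambda\,\mathbb Ef_{\widehat h}\le\mathrm I(\widehat h;Z)+\frac{\lambda^2}{8n_{\mathrm{eff}}}.$$
Optimizing over $\lambda$ proves the first bound.

Differential privacy means that $g(z)=\log\mathbb P(\widehat h=h\mid Z=z)$ satisfies $c_v(g)\le\varepsilon$ for every possible output $h$. The law of $Z$ given $\widehat h=h$ is $\mu^g$. Applying (1) to $\pm f_h$ gives
$$|\mu^g(f_h)|\le\frac{\varepsilon\,\Sigma(\beta)}{4n}=\frac{\varepsilon n}{4n_{\mathrm{eff}}}.$$
Averaging over $h$ proves the second bound. $\square$

## E Learning

### E.1 Proof of Theorem 5.1 (Minimax lower bound)

Choose points $x_1,\dots,x_k$ shattered by $\mathcal H$. Put $\Sigma_j=\Sigma(\beta_{V_j})$ and $t_j=1/(2\sqrt{\Sigma_j})$.

For $\xi\in\{\pm1\}^k$, define $\mu_\xi$ as follows. For $v\in V_j$, set $Z_v=(x_j,\sigma_v)$. The parts are independent, and the labels in $V_j$ follow the Ising model with couplings $\beta_{V_j}$ and constant field $\xi_jt_j$. Each $\mu_\xi$ lies in $\mathcal P(\beta)$.

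Let $M_j=\sum_{v\in V_j}\sigma_v$, and let $A_j$ be its mean when $\xi_j=+1$. The excess risk of any classifier $h$ under $\mu_\xi$ is
$$\frac1n\sum_jA_j\,\mathbf 1\{h(x_j)\ne\xi_j\}.\tag{3}$$

*(a) The signal.* Write $\mathbb E_0$ for the expectation at zero field. By Theorem 4.1, $\mathbb E_0e^{t_jM_j}\le e^{t_j^2\Sigma_j/2}=e^{1/8}$. By symmetry and the inequality $x\sinh x\ge x^2$,
$$A_j=\frac{\mathbb E_0[M_j\sinh(t_jM_j)]}{\mathbb E_0e^{t_jM_j}}\ge e^{-1/8}\,t_j\Sigma_j\ge0.44\sqrt{\Sigma_j}.$$
A site-wise version of this estimate is used in [29].

*(b) Indistinguishability.* By (F3), $A_j\le t_j\Sigma_j$. If $\xi$ and $\xi'$ differ only in coordinate $j$, their normalizing constants agree, and
$$\mathrm{KL}(\mu_\xi\|\mu_{\xi'})=2t_jA_j\le\tfrac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. So for uniformly random $\xi$, every learner has $\mathbb P(\widehat h(x_j)\ne\xi_j)\ge1/4$. Averaging (3) gives the lower bound $0.11\,n^{-1}\sum_j\sqrt{\Sigma_j}$. $\square$

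### E.2 Proof of Theorem 5.2 (Uniform convergence)

We average over weakly dependent subsets, in the manner of Janson's fractional covers [19]. On each subset we use conditional symmetrization, as in [7].

*(a) A weakly dependent subset.* Let $\rho_u=\sum_v\chi_{uv}\ge1$. Form a set $S$ by including each $u$ with probability $1/(20\rho_u)$, independently of the other sites and of $Z$. Define
$$T=\Big\{u\in S:\sum_{v\in S\setminus\{u\}}\chi_{uv}\rho_v\le\frac{\rho_u}{10}\Big\}.$$
Given $u\in S$, the sum has mean at most $\rho_u/20$. By Markov's inequality, $\mathbb P(u\in T)\ge1/(40\rho_u)$. Put $w_u=1/\mathbb P(u\in T)$. Then
$$\mathbb E\sum_{u\in T}w_u^2=\sum_uw_u\le40\,\Sigma(\beta).\tag{4}$$

Fix a nonempty realization of $T$, and let $G$ be the submatrix of $\chi$ on $T$ with its diagonal set to zero. This matrix is symmetric and nonnegative, and it satisfies $G\rho_T\le\rho_T/10$. By the Schur test, $\|G\|_{\mathrm{op}}\le1/10$. In particular, every entry is at most $1/10$, so $4\operatorname{artanh}G_{uv}\le5G_{uv}$. By Corollary 3.4(ii), the marginal $\mu_T$ satisfies
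$$|\ell_{uv}|\le5G_{uv}.\tag{5}$$

*(b) Symmetrization.* Let $Z'$ be an independent copy of $Z$, and let $\tau\in\{\pm1\}^T$ be uniform and independent of both. Obtain $(Y,Y')$ from $(Z_T,Z'_T)$ by exchanging the coordinates where $\tau_u=-1$. Then
$$L_h(Z_u)-L_h(Z'_u)=\tau_u\big(L_h(Y_u)-L_h(Y'_u)\big).$$

Given $(Y,Y')=(y,y')$, the law of $\tau$ is proportional to $\mu_T(y^\tau)\,\mu_T(y^{-\tau})$. Here $y^\tau_u$ equals $y_u$ if $\tau_u=+1$, and $y'_u$ otherwise. This law is positive and invariant under $\tau\mapsto-\tau$, so it has mean zero.

Each of its log odds ratios is a sum of two log odds ratios of $\mu_T$. By (5), it lies in $[-10G_{uv},10G_{uv}]$. So the conditional law belongs to $\mathcal P(5G)$.

Since $\|5G\|_{\mathrm{op}}\le1/2$, fact (F2) shows that the Ising correlation matrix for the couplings $5G$ has operator norm at most $2$. Theorem 4.1, with $r_u=c_u=2|a_u|$, now gives
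$$\log\mathbb E[e^{a\cdot\tau}\mid Y,Y']\le\|a\|_2^2\quad\text{for all }a.$$
Use Jensen's inequality to introduce $Z'$, and apply (F4) conditionally, once at the points $Y_u$ and once at the points $Y'_u$. For the fixed set $T$, this yields
$$\mathbb E\sup_h\Big|\sum_{u\in T}w_u\big(L_h(Z_u)-\mathbb EL_h(Z_u)\big)\Big|\le2C_0\sqrt d\,\Big(\sum_{u\in T}w_u^2\Big)^{1/2}.\tag{6}$$
The same bound holds trivially when $T$ is empty.

*(c) Averaging over the subset.* For fixed $Z$ and $h$, the sum on the left of (6) has mean $n(\widehat R(h)-R(h))$ over $T$. Jensen's inequality, (6) and (4) give
$$n\,\mathbb E\sup_h|\widehat R(h)-R(h)|\le2C_0\sqrt{40\,d\,\Sigma(\beta)}.$$
This is the bound in expectation, with $C=2\sqrt{40}\,C_0$.

*(d) The tail.* The function $f=\sup_h|\widehat R(h)-R(h)|$ has $c_v\le1/n$ and $r_v\le2/n$. By Theorem 4.1,
$$\mathbb P(f-\mathbb Ef\ge t)\le e^{-n_{\mathrm{eff}}t^2}.$$
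Taking $t=\sqrt{\log(1/\delta)/n_{\mathrm{eff}}}$ finishes the proof. $\square$
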